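# Exact Bayes Risk of Sparse Regression on Locally Correlated Designs at Moderate Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much any data-driven method can gain over ridge regression, and hence over conventional random projections, for a given design matrix. Each coefficient is active with probability $\theta\to0$ and then follows a symmetric continuous distribution with finite variance. The design is deterministic and its signal-to-noise ratio is bounded in every direction. Each predictor may be arbitrarily correlated with $\theta^{-o(1)}$ others and has correlation $o(1/\log^2\theta)$ with the rest.

We bound the Bayes prediction risk from both sides by iterating an explicit map on screening thresholds. The bounds coincide asymptotically when the signal-to-noise ratio is below an explicit constant, about $23.1$ for Gaussian effects. In that range, a polynomial-time procedure that knows the prior and the noise level comes arbitrarily close to the Bayes risk. For Gaussian predictors whose correlation matrix has bounded largest eigenvalue, and sample sizes of order $\theta p\log(1/\theta)$, we also obtain the optimal out-of-sample error in this range under a mild growth condition. It does not depend on the correlations.

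## 1 Introduction

Dimension reduction for regression with many predictors can either ignore the response or make use of it. We study what the second option is worth in the linear model

$$y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p}. \tag{1}$$

Least squares after a conventional random projection is linear in $y$, and so is any average of such fits (Thanei et al., 2017). For centered iid coefficients, none of these estimators improves on optimally tuned ridge regression. Mukhopadhyay and Dunson (2020) and Parzer et al. (2023) let the response guide the reduction. The latter screen and weight the predictors by the ridgeless coefficients of Wang and Leng (2016). They bound the gain of a projection built from the true $\beta$, and their simulations show that the attainable gain varies strongly with sparsity and correlation. This leaves open how large the gain can be for a feasible method on a given $X$.

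Exact Bayes risks are mostly known for random designs. Reeves and Pfister (2019) and Barbier et al. (2019) treat independent entries with $n\asymp p$, and Li et al. (2024) treat rotationally invariant designs. For a vanishing fraction of active variables and independent Gaussian entries, Reeves et al. (2019) and Luneau et al. (2020) find sharp transitions under discrete priors, and Takeuchi (2025) analyzes message passing. Ghosh et al. (2025) identify regimes in which ridge regression is minimax for such designs.

Results for deterministic designs are of a different kind. Candès and Plan (2009) give guarantees up to logarithmic factors. Ji and Jin (2012) obtain sharp selection exponents when interference between distant predictors is negligible. Mukherjee and Sen (2022) need a mean-field condition on the Gram matrix. Dudeja et al. (2024) prove universality for regularized least squares, which gives no lower bound for other estimators. Fan et al. (2026) estimate the prior under general designs.

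We determine the optimal prediction error for deterministic designs with local correlation and moderate signal-to-noise ratio. The result includes the critical regime $n\asymp a\log(p/a)$, where $a$ is the expected number of active variables. There, the undetected effects act as additional noise and raise the detection threshold of all other effects. We need no randomness in $X$, no restricted eigenvalue condition and no equality of column norms. For larger bounded signal-to-noise ratios we prove upper and lower bounds only.

Section 2 describes the thresholds, the algorithm and the main theorem. Section 3 specializes to Gaussian predictors, and Section 4 concludes. All proofs are in the appendices.

## 2 Methods

We write $[p]=\{1,\dots,p\}$ and denote the columns of $X$, assumed nonzero, by $v_1,\dots,v_p$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We put $\operatorname{clip}_\lambda(x)=\max(-\lambda,\min(x,\lambda))$ and $\operatorname{soft}_\lambda(x)=x-\operatorname{clip}_\lambda(x)$, and apply both to vectors entrywise.

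### 2.1 Model and Assumptions

In (1), let $\varepsilon\sim N(0,I_n)$ be independent of $\beta$. The $\beta_j$ are iid. Each is zero with probability $1-\theta$ and otherwise distributed as $\xi$, where $\xi$ has a fixed symmetric continuous law with $\mathbb E\xi^2=1$. Other noise levels and effect sizes are absorbed by rescaling $y$ and $X$. Put

$$a=\theta p,\qquad \ell=\log(1/\theta),\qquad \lambda_0=\sqrt{2\ell},\qquad \mathcal E=\mathbb E\|X\beta\|^2=\theta\|X\|_F^2 .$$

We consider any sequence of problems with $\theta\to0$ that satisfies two conditions.

- **(A1)** $\theta\|X\|^2\le S$ for a constant $S$.
- **(A2)** There are $\nu\to0$ and $N=\theta^{-o(1)}$ such that, for each $j$, at most $N$ indices $k\ne j$ have $|v_j'v_k|>\nu\ell^{-2}\|v_j\|\|v_k\|$.

Condition (A1) bounds the signal-to-noise ratio in every direction. In (A2), the $N$ exceptional columns may even be copies of $v_j$. No further relation between $n$, $p$ and $a$ is imposed, so $a$ may be much smaller or much larger than $n$.

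We measure errors by $\|A(\hat\beta-\beta)\|^2$. A matrix $A$ with columns $A_1,\dots,A_p$ is *admissible* if $\theta\|A\|^2\le S$, if $\|A_j\|\le\|v_j\|$ for all $j$, and if for each $j$ at most $N$ indices $k\neq j$ have $|A_j'A_k|>\nu\ell^{-2}\|v_j\|\|v_k\|$. In particular, $A=X$ is admissible. The Bayes risk is

$$R_A^{\mathrm{Bayes}}=\mathbb E\|A(\beta-\mathbb E[\beta\mid y])\|^2 .$$

### 2.2 Variable Screening with Self-Consistent Thresholds

For thresholds $t\in[0,\infty]^p$, split $\beta=\beta^{\le t}+\beta^{>t}$, where $\beta_j^{\le t}=\beta_j1\{\beta_j^2\le t_j\}$. With $F(x)=\mathbb E[\xi^2;\xi^2\le x]$, define

$$D(t)=\theta\operatorname{diag}(F(t_j)),\qquad K(t)=I_n+XD(t)X',\qquad m_j(t)=v_j'K(t)^{-1}v_j .$$

Thus $K(t)$ is the covariance of $y-X\beta^{>t}$. By (A1),

$$\|v_j\|^2/(1+S)\le m_j(t)\le\|v_j\|^2. \tag{2}$$

If $\beta^{>t}$ were known, the best linear estimator of the rest would have risk

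$$R_A(t)=\operatorname{tr}(AC(t)A'),\qquad C(t)=D(t)-D(t)X'K(t)^{-1}XD(t).$$

For $A=X$ this equals $\operatorname{tr}(I_n-K(t)^{-1})$. The risk of optimally tuned ridge regression is $R_X(\infty)$, which lies between $\mathcal E/(1+S)$ and $\mathcal E$. An error of $o(\mathcal E)$ is therefore negligible relative to the ridge risk.

Once $\beta^{>t}$ is removed, an effect $b$ of variable $j$ shifts its standardized ridge coefficient by $b\sqrt{m_j(t)}$. Comparing this shift with $\lambda_0$ gives new thresholds

$$T(t)_j=2\ell/m_j(t).$$

The map $T$ is increasing. Let $\underline t^{\,i}$ and $\bar t^{\,i}$ be its iterates from $\underline t^{\,0}=0$ and $\bar t^{\,0}=\infty$. Then, coordinatewise,

$$\underline t^{\,0}\le \underline t^{\,1}\le\dots\le\bar t^{\,1}\le\bar t^{\,0}.$$

### 2.3 Layered Screening

The following algorithm removes the effects in $i$ rounds, from large to small. It uses $\theta$, $F$ and constants $h_0,\dots,h_{i-1}\in(0,1]$. Let $\mathcal I=\{j:\|v_j\|\ge1\}$.

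1. Set $\hat\beta^0=0$.
2. For $k=0,\dots,i-1$, with $K=K(\bar t^{\,k})$, $m_j=m_j(\bar t^{\,k})$ and $h=h_k$:

   2.1. Let $U$ have the unit columns $u_j=K^{-1/2}v_j/\sqrt{m_j}$, and let $r=K^{-1/2}(y-X\hat\beta^k)$.

   2.2. For $\lambda_1=(1+h)\lambda_0$ and $\lambda_2=(1+2h)\lambda_0$, compute
   $$\hat c_\lambda(r)=\operatorname*{argmin}_{\operatorname{supp}(c)\subset\mathcal I}\ \tfrac12\|r-Uc\|^2+\lambda\|c\|_1+\tfrac1{2\ell}\|c\|^2. \tag{3}$$

   2.3. Set $\hat\beta^{k+1}=\hat\beta^k+\operatorname{diag}(m_j^{-1/2})\,\{(1+2h)\hat c_{\lambda_1}(r)-(1+h)\hat c_{\lambda_2}(r)\}/h$.

3. Output $\hat\beta=\hat\beta^i+D(\bar t^{\,i})X'K(\bar t^{\,i})^{-1}(y-X\hat\beta^i)$.

Apart from standard matrix computations, the algorithm solves $2i$ strongly convex quadratic programs. It therefore runs in polynomial time.

Its ingredients have precedents. Program (3) is an elastic net (Zou and Hastie, 2005) on ridge-whitened data, similar to the lava estimator (Chernozhukov et al., 2017). Step 2.3 imitates firm thresholding (Gao and Bruce, 1997), and removing bias by differentiating the lasso path appears in Osher et al. (2016). Decoding from large to small amplitudes is used for Gaussian dictionaries by Joseph and Barron (2014).

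### 2.4 Optimal Prediction Error

Define

$$\chi=\sup_{x>0,\ c>1}\frac{F(cx)-cF(x)}{c-1}\ \ge 0 .$$

**Theorem 1.** *Assume the model of Section 2.1 with $\theta\to0$, (A1) and (A2).*

*(a) For every fixed $i$ and every admissible $A$,*
$$R_A^{\mathrm{Bayes}}\ge R_A(\underline t^{\,i})-o(\mathcal E).$$

*(b) For every fixed $i$ and $\delta>0$ there are $h_0,\dots,h_{i-1}$, depending only on $i,\delta,S$ and $F$, such that layered screening satisfies*
$$\mathbb E\|X(\hat\beta-\beta)\|^2\le R_X(\bar t^{\,i})+(\delta+o(1))\mathcal E .$$

*(c) If $S\chi<1$, then $T$ has a unique fixed point $t^*$, and*
$$R_X^{\mathrm{Bayes}}=\operatorname{tr}\big(I_n-K(t^*)^{-1}\big)+o(\mathcal E).$$
*In this case, for every $\delta>0$, layered screening with a fixed number of rounds has risk at most $R_X^{\mathrm{Bayes}}+(\delta+o(1))\mathcal E$.*

The proof is given in Appendix A.

**Remark 1.**

- Under (c), the largest possible gain over ridge regression is $\operatorname{tr}(K(t^*)^{-1}-K(\infty)^{-1})+o(\mathcal E)$. This limit applies to every data-driven projection, screening rule and ensemble, whatever its running time.
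- If $F$ is continuously differentiable on $(0,\infty)$, differentiating $F(cx)/c$ in $c$ gives $\chi=\sup_x\{xF'(x)-F(x)\}$. For Gaussian $\xi$, $F$ is the $\chi^2_3$ distribution function and the supremum is attained at $x=1$. Then $\chi=3\varphi(1)-2\Phi(1)+1=0.04322\ldots$, so (c) applies for $S\le23.1$.
- A few strong common factors, as under compound symmetry, are allowed. Let $\Pi$ be an orthogonal projection of rank $n-d$ such that $\Pi X$ satisfies (A1) and (A2), and suppose that $d\log(2+\theta\|X\|^2)=o(\theta\|\Pi X\|_F^2)$. Then the bounds for estimating $X\beta$ hold with all formulas computed from $\Pi X$; see the end of Appendix A.

One round already decides whether anything can be gained, for any value of $S$.

**Corollary 2.** *In the setting of Theorem 1, let $\xi$ have unbounded support. Then $R_X^{\mathrm{Bayes}}/R_X(\infty)\to1$ if and only if*

$$\sum_{j:\ \|v_j\|^2>c\ell}\|v_j\|^2=o(\|X\|_F^2)\qquad\text{for every }c>0 .$$

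*If this condition fails, one round of layered screening reduces the ridge risk by a constant fraction along a subsequence.*

## 3 Gaussian Predictors

Now let the rows $x_1,\dots,x_n$ of $X$ be iid $N(0,(\rho/a)\Sigma)$ and independent of $(\beta,\varepsilon)$. Here $\Sigma$ is a correlation matrix and the constant $\rho$ is the signal-to-noise ratio. The out-of-sample risk is $\mathbb E(\tilde x'(\hat\beta-\beta))^2$ for an independent row $\tilde x$, with the expectation taken over $X$ as well.

**Theorem 3.** *Let $\|\Sigma\|$ be bounded, $\theta\to0$, $n/(a\ell)\to\kappa\in(0,\infty)$ and $n/(\ell^4\log p)\to\infty$. Suppose that*

$$\kappa\rho\,\tau=2\{1+\rho F(\tau)\} \tag{4}$$

*has a unique solution $\tau$, which holds whenever $\rho\chi<1$. Then:*

*(a) $R_X^{\mathrm{Bayes}}/n\to\rho F(\tau)/(1+\rho F(\tau))$ in probability, and layered screening comes arbitrarily close to this limit.*

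*(b) The smallest out-of-sample risk of any estimator tends to $\rho F(\tau)$. For estimators that are linear in $y$, it tends to $\rho$.*

The matrix $\Sigma$ may be singular, and it does not enter the limits. Autoregressive correlation with a fixed parameter and blocks of bounded size are both covered.

**Example 1.** Take Gaussian effects, $\rho=10$ and $n\sim\frac12a\log(p/a)$. Then $\tau\approx2.50$ and $F(\tau)\approx0.52$. In the limit, the best method explains about 48% of the signal variance of a new observation. Ridge regression and conventional random projections explain none of it.

## 4 Summary and Conclusions

For locally correlated designs with moderate signal-to-noise ratio, the optimal prediction error under a sparse prior is determined by a computable vector of screening thresholds. Effects above the thresholds can be removed from the response by convex programs. The remaining effects are as hard to predict as Gaussian effects of the same variance.

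Several questions remain open. If $S\chi\ge1$, the bounds in Theorem 1 need not meet, and we then do not locate the Bayes risk between them. The results are asymptotic in $\theta\to0$ and give no convergence rate. The algorithm uses the prior and the noise level. Finally, we prove its optimality for in-sample prediction only; the out-of-sample optimum in Theorem 3(b) is attained by the posterior mean.

## Appendix A: Lemmas and Proof of Theorem 1

We may assume $\nu\ge1/\ell$. All $o(1)$ terms are uniform in thresholds and column indices. Put

$$\omega(h)=\sup_{x>0}\{F((1+h)x)-F(x)\}.$$

The map $x\mapsto F(e^x)$ is a continuous distribution function and hence uniformly continuous. So $\omega(h)\to0$ as $h\to0$.

Both halves of the theorem rest on the first lemma. It shows that every linear statistic has Gaussian tails once a small set of variables is removed.

**Lemma 4.** *Fix $M$ and let $w'K(t)w\le1$. There is a set $\mathcal B\subset[p]$, depending only on $X$ and $w$, with $|\mathcal B|\le(N+1)\ell^3=\theta^{-o(1)}$ and the following property. Let $b_1,\dots,b_p$ be symmetric and independent of each other and of $\varepsilon$, with*

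$$\mathbb Eb_k^2\le\theta F(t_k)/(1-\theta),\qquad |b_k|\,\|v_k\|\le M\sqrt\ell .$$

*Then $Y=w'\varepsilon+\sum_{k\notin\mathcal B}(w'v_k)b_k$ satisfies $\mathbb Ee^{sY}\le e^{(1+o(1))s^2/2}$ for $|s|\le M\sqrt\ell$.*

*Proof.* Let $e_k=v_k/\|v_k\|$ and $\mathcal B=\{k:|w'e_k|>\sqrt{2\nu}/\ell\}$. By (A2), greedy selection yields $q\ge|\mathcal B|/(N+1)$ elements of $\mathcal B$ with pairwise $|e_j'e_k|\le\nu/\ell^2$. Sum over these elements and use $\|w\|\le1$ to get

$$q\sqrt{2\nu}/\ell\le\Big\|\sum_k\operatorname{sign}(w'e_k)e_k\Big\|\le(q+q^2\nu/\ell^2)^{1/2}.$$

Hence $q\le\ell^2/\nu\le\ell^3$.

For $k\notin\mathcal B$ we have $|s(w'v_k)b_k|\le M^2\sqrt{2\nu}=o(1)$. By symmetry and the bound $\cosh x\le1+\frac12x^2\cosh x$,

$$\log\mathbb Ee^{sY}\le(1+o(1))\frac{s^2}2\Big(\|w\|^2+\theta\sum_k(w'v_k)^2F(t_k)\Big).$$

The last bracket equals $w'K(t)w\le1$. ∎

Let $J(t)=I(\beta;y\mid\beta^{>t})$ denote the conditional mutual information, so that $J(0)=0$. Since the Gaussian law maximizes entropy for a given covariance,

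$$J(t)\le\tfrac12\log\det K(t). \tag{5}$$

**Lemma 5.** *Fix $M\ge2$. If $t^\circ\le t$ and $t_j\|v_j\|^2\le M^2\ell$ for all $j$, then*

$$J(t)-J(t^\circ)\ge(1-o(1))\,\theta\sum_j\mathbb E\big[\min\{\ell,\tfrac12\xi^2m_j(t)\};\ t_j^\circ<\xi^2\le t_j\big].$$

*Proof.* Let $\gamma=\beta^{>t^\circ}-\beta^{>t}$. By the chain rule, the left side equals $I(\gamma;y\mid\beta^{>t})$.

Condition on $\beta^{>t}$. The coordinates of $b=\beta^{\le t}$ then satisfy the assumptions of Lemma 4, and $\mathbb P(b_k\ne0)\le2\theta$. The $\gamma_j$ are independent, so

$$I(\gamma;y)\ge\sum_jI(\gamma_j;y)\ge\sum_jI(\gamma_j;Z_j),\qquad Z_j=w'(Xb+\varepsilon),\quad w=\frac{K(t)^{-1}v_j}{\sqrt{m_j(t)}} .$$

We can write $Z_j=\sqrt{m_j(t)}\,b_j+V$, where $V$ is symmetric, independent of $b_j$, and has $\mathbb EV^2\le2$.

Fix $\eta\in(0,1/2)$ and a nonzero value of $\gamma_j$. Put

$$\alpha=\sqrt{m_j(t)}\,\gamma_j,\qquad L=(1-\eta)\lambda_0,\qquad s=\operatorname{clip}_{(1-2\eta)\lambda_0}(\alpha).$$

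By the Donsker–Varadhan inequality, the Kullback–Leibler divergence of the law of $Z_j$ given $\gamma_j$ from the law of $Z_j$ is at least

$$s\,\mathbb E\operatorname{clip}_L(\alpha+V)-\log\mathbb E\cosh(s\operatorname{clip}_LZ_j). \tag{6}$$

The function $x\mapsto\mathbb E\operatorname{clip}_L(x+V)$ is odd and nondecreasing. For $|x|\le(1-2\eta)\lambda_0$, its slope is at least $1-2/(\eta\lambda_0)^2$ by Chebyshev's inequality. The first term of (6) is therefore at least $(1-o(1))s^2$.

For the second term, take $\mathcal B$ and $Y$ from Lemma 4. We have $Z_j=Y$ except with probability at most $2\theta|\mathcal B|$. Hence

$$\mathbb E\cosh(s\operatorname{clip}_LZ_j)\le e^{(1+o(1))s^2/2}+2\theta|\mathcal B|\,(\cosh(sL)-1).$$

The last summand is at most $\theta|\mathcal B|s^2L^2e^{L^2/2}e^{s^2/2}$. This is $o(1)s^2e^{s^2/2}$, because $e^{L^2/2}=\theta^{-(1-\eta)^2}$. So the logarithm in (6) is at most $(1+o(1))s^2/2$, and (6) is at least

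$$(1-o(1))s^2/2\ge(1-o(1))(1-2\eta)^2\min(\ell,\alpha^2/2).$$

Average over $\gamma_j$, dropping the nonnegative contribution of $\gamma_j=0$. Then average over $\beta^{>t}$ and sum over $j$. Since $\eta$ is arbitrary, the claim follows. ∎

The next lemma shows that the fit of (3) is close to the soft-thresholded true signal. The coefficients themselves need not be identifiable.

**Lemma 6.** *For any $t$, define $U$ and $\hat c_\lambda$ as in Section 2.3, using $K=K(t)$ and $m_j=m_j(t)$. Put $\alpha_j=\sqrt{m_j}\,\beta_j^{\le t}$ and $r^*=U\alpha+K^{-1/2}\varepsilon$. The map $r\mapsto U\hat c_\lambda(r)$ is 1-Lipschitz. If $\lambda=(1+h)\lambda_0$ with fixed $h\in(0,2]$, then*

$$\mathbb E\|U\hat c_\lambda(r^*)-U\operatorname{soft}_\lambda(\alpha)\|^2=o(\mathcal E).$$

*Proof.* Let $\pi(x)=\lambda|x|+x^2/(2\ell)$. The fit is the proximal map of the convex function

$$f\mapsto\min\Big\{\sum_j\pi(c_j):Uc=f,\ \operatorname{supp}(c)\subset\mathcal I\Big\},$$

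so it is 1-Lipschitz. We will use repeatedly that $\sum_j\mathbb E\alpha_j^2\le\mathcal E$, and that $\mathbb E\|Ug\|^2=\sum_j\mathbb Eg_j^2$ for independent centered $g_j$.

*Reduction.* Fix $\eta\in(0,h)$ and let $\mu=\lambda-\eta\lambda_0\ge\lambda_0$. Define

$$c_j=\operatorname{soft}_\mu(\alpha_j)1\{j\in\mathcal I\},\qquad z=U\operatorname{clip}_\mu(\alpha)+K^{-1/2}\varepsilon,\qquad r=z+Uc .$$

For $j\notin\mathcal I$, the event $|\alpha_j|>\mu$ forces $\beta_j^2>2\ell$. Also $|\operatorname{soft}_\mu(x)-\operatorname{soft}_\lambda(x)|\le\eta|x|$. Since $F(2\ell)\to1$,

$$\mathbb E\|r^*-r\|^2=o(\mathcal E),\qquad\mathbb E\|Uc-U\operatorname{soft}_\lambda(\alpha)\|^2\le(\eta^2+o(1))\mathcal E. \tag{7}$$

Let $\hat c=\hat c_\lambda(r)$ and $Z_j=u_j'z$. Compare the objective in (3) at $\hat c$ and at $c$, and use $\max_x\{Zx-\pi(x)\}=\frac\ell2(|Z|-\lambda)_+^2$. This gives

$$\tfrac12\|U(\hat c-c)\|^2\le\frac\ell2\sum_{j\in\mathcal I}(|Z_j|-\lambda)_+^2+\sum_{j\in\mathcal I}\{\pi(c_j)-Z_jc_j\}. \tag{8}$$

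*The second sum.* The variable $Z_j$ is $\operatorname{clip}_\mu(\alpha_j)$ plus an independent centered variable, so $\mathbb EZ_jc_j=\mu\mathbb E|c_j|$. Since $|c_j|\le\alpha_j^2/\lambda_0$, the second sum has expectation at most $(\eta+1/(2\ell))\mathcal E$.

*The first sum.* Apply Lemma 4 with $w=K^{-1/2}u_j$ and $b_k=\operatorname{clip}_\mu(\alpha_k)/\sqrt{m_k}$. By (2), the choice $M=3\sqrt{2(1+S)}$ is valid. We obtain $|Z_j|\le\mu Q+|Y|$, where $Q$ counts the nonzero $b_k$ with $k\in\mathcal B$. The count $Q$ is independent of $Y$, and

$$\mathbb P(Q\ge1)\le\theta^{1-o(1)},\qquad\mathbb E[Q^2;Q\ge2]\le2\mathbb E[Q(Q-1)]\le\theta^{2-o(1)} .$$

For $1\le x\le3\lambda_0$ we have $(|Y|-x)_+^2\le e^{x(|Y|-x)}$, and therefore

$$\mathbb E(|Y|-x)_+^2\le2e^{-(1-o(1))x^2/2}.$$

Use this with $x=\lambda$ on $\{Q=0\}$ and with $x=\eta\lambda_0$ on $\{Q=1\}$. On $\{Q\ge2\}$, use $\mathbb EY^2\le1$. The result is

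$$\mathbb E(|Z_j|-\lambda)_+^2\le\theta^{(1+h)^2-o(1)}+\theta^{1+\eta^2-o(1)}+\theta^{2-o(1)}=o(\theta/\ell).$$

Since $\theta|\mathcal I|\le\mathcal E$, the first term on the right of (8) has expectation $o(\mathcal E)$.

Now combine (7), (8) and the Lipschitz property, and let $\eta\to0$. ∎

**Proof of Theorem 1.**

*Lower bound for all estimators.* Fix $u\in(0,1)$ and add observations $\sqrt uA\beta+\tilde\varepsilon$ with independent standard Gaussian noise. A superscript $u$ marks quantities of this enlarged design. It satisfies (A1) and (A2) with $2S$, $2\nu$ and $2N$, and its squared column norms are at most $2\|v_j\|^2$. The Gaussian entropy bound gives

$$J^u(t)-J(t)=I(\beta;\sqrt uA\beta+\tilde\varepsilon\mid y,\beta^{>t})\le\tfrac u2R_A^{\mathrm{Bayes}}. \tag{9}$$

We next compare $m_j^u$ with $m_j$. We have

$$m_j(t)=\min_c\{\|v_j-XD(t)^{1/2}c\|^2+\|c\|^2\}.$$

Insert the minimizer into the same formula for the enlarged design. By admissibility and (2),

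$$m_j^u(t)\le m_j(t)+2u\{\|A_j\|^2+Sm_j(t)\}\le(1+C_1u)\,m_j(t),\qquad C_1=2+4S. \tag{10}$$

Fix $k<i$ and an integer $q$. Since $F$ is continuous, we can choose increasing thresholds $t(x)$, $x\in[0,1]$, from $\underline t^{\,k}$ to $\underline t^{\,k+1}$ such that

$$D(t(x))=D(\underline t^{\,k})+x\Delta,\qquad \Delta=D(\underline t^{\,k+1})-D(\underline t^{\,k}).$$

Apply Lemma 5 to the enlarged design between $t((l-1)/q)$ and $t(l/q)$, for $l\in[q]$. The lemma applies because $\underline t_j^{\,k+1}\|v_j\|^2\le2(1+S)\ell$.

By (10) and the definition of $T$,

$$\tfrac12\xi^2m_j^u(t(x))\le(1+C_1u)\,\ell\,\xi^2/\underline t_j^{\,k+1}.$$

So the minimum in Lemma 5 equals its second argument unless $\xi^2>\underline t_j^{\,k+1}/(1+C_1u)$. In that case it is still at least $1-C_1u$ times the second argument. It follows that

$$J^u(\underline t^{\,k+1})-J^u(\underline t^{\,k})\ge\frac1q\sum_{l=1}^q\psi(l/q)-\{C_1u\,\omega(C_1u)+o(1)\}\mathcal E,\qquad \psi(x)=\tfrac12\sum_j\Delta_{jj}m_j^u(t(x)).$$

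The function $\psi$ is the derivative of $\frac12\log\det K^u(t(x))$. It is nonincreasing and $\psi(0)\le\mathcal E$, so the Riemann sum is within $\mathcal E/q$ of the integral. Sum over $k<i$ and use that $q$ is arbitrary. For $t=\underline t^{\,i}$, this gives

$$J^u(t)\ge\tfrac12\log\det K^u(t)-\{iC_1u\,\omega(C_1u)+o(1)\}\mathcal E. \tag{11}$$

Moreover, since $\|AC(t)A'\|\le S$,

$$\log\det K^u(t)-\log\det K(t)=\log\det(I+uAC(t)A')\ge u(1-uS)R_A(t).$$

Combining this with (5), (9), (11) and $R_A(t)\le\mathcal E$ yields

$$R_A^{\mathrm{Bayes}}\ge R_A(\underline t^{\,i})-\{uS+2iC_1\omega(C_1u)+o(1)\}\mathcal E .$$

Since $u$ is arbitrary, (a) follows.

*Upper bound for layered screening.* Let $d_k^2=\mathbb E\|X(\hat\beta^k-\beta^{>\bar t^{k}})\|^2/\mathcal E$, so that $d_0=0$. In round $k$, apply Lemma 6 with $t=\bar t^{\,k}$. The input $r$ of the algorithm satisfies $\mathbb E\|r-r^*\|^2\le d_k^2\mathcal E$.

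Consider the odd function

$$g=\{(1+2h)\operatorname{soft}_{\lambda_1}-(1+h)\operatorname{soft}_{\lambda_2}\}/h .$$

It vanishes on $[0,\lambda_1]$, equals the identity on $[\lambda_2,\infty)$, and satisfies $0\le g(x)\le x$ in between. Since $(1+2h)^2\le1+8h$,

$$\sum_j\mathbb E\big(g(\alpha_j)-\alpha_j1\{|\alpha_j|>\lambda_0\}\big)^2\le\omega(8h)\,\mathcal E .$$

By the definition of $T$,

$$K^{1/2}\sum_ju_j\alpha_j1\{|\alpha_j|>\lambda_0\}=X(\beta^{>\bar t^{k+1}}-\beta^{>\bar t^{k}}).$$

The combination of the two fits in Step 2.3 is $(5/h)$-Lipschitz in $r$, and $\|K\|\le1+S$. Lemma 6 therefore gives

$$d_{k+1}\le d_k+\sqrt{1+S}\,\big\{5d_k/h_k+\omega(8h_k)^{1/2}+o(1)\big\}. \tag{12}$$

Choose $h_{i-1}$ small, then $h_{i-2}$ small depending on $h_{i-1}$, and so on. This makes $\limsup d_i$ as small as we wish.

Finally, with $t=\bar t^{\,i}$ and $K=K(t)$,

$$X(\hat\beta-\beta)=\{(I_n-K^{-1})\varepsilon-K^{-1}X\beta^{\le t}\}+K^{-1}X(\hat\beta^i-\beta^{>t}).$$

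The term in braces has second moment $\operatorname{tr}(I_n-K^{-1})=R_X(t)\le\mathcal E$. The last term has second moment at most $d_i^2\mathcal E$. This proves (b).

*Agreement of the bounds.* Suppose that $\bar t^{\,i}\le c\,\underline t^{\,i}$ for some $i\ge1$ and $c\ge1$. By the definition of $\chi$ and (A1),

$$K(\bar t^{\,i})\preceq cK(\underline t^{\,i})-(c-1)(1-S\chi)I_n\preceq\{1+\varrho(c-1)\}K(\underline t^{\,i}),\qquad\varrho=1-\frac{1-S\chi}{1+S}<1 .$$

Hence $\bar t^{\,i+1}\le\{1+\varrho(c-1)\}\underline t^{\,i+1}$. By (2) we can start with $c=1+S$ at $i=1$, so

$$\bar t^{\,i}\le(1+S\varrho^{i-1})\,\underline t^{\,i}.$$

Both sequences therefore converge to the same limit $t^*$. It is a fixed point by continuity, and it is unique because every fixed point lies between the two sequences.

For $t^\circ\le t$, differentiating $\operatorname{tr}K^{-1}$ along the segment from $K(t^\circ)$ to $K(t)$ gives

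$$\frac{\operatorname{tr}(K(t)-K(t^\circ))}{(1+S)^2}\le R_X(t)-R_X(t^\circ)\le\operatorname{tr}(K(t)-K(t^\circ)). \tag{13}$$

Thus $R_X(\bar t^{\,i})-R_X(\underline t^{\,i})\le\omega(S\varrho^{i-1})\mathcal E$, uniformly in the design. Part (c) now follows from (a) and (b). ∎

*Proof of the last item of Remark 1.* Take $A=\Pi X$ in the lower bound. Observing $y$ instead of $\Pi y$ does not decrease $J^u(t)$, and it increases $J(t)$ by at most $\frac d2\log(1+\theta\|X\|^2)$. The lower bound therefore persists. For the upper bound, run the algorithm on $(\Pi X,\Pi y)$ and estimate $(I_n-\Pi)X\beta$ by $(I_n-\Pi)y$, which adds $d$ to the risk. ∎

## Appendix B: Proofs of Corollary 2 and Theorem 3

**Proof of Corollary 2.** We have $\underline t_j^{\,1}=2\ell/\|v_j\|^2$ and $\bar t_j^{\,1}\le(1+S)\underline t_j^{\,1}$. If the condition holds, (13) gives

$$R_X(\infty)-R_X(\underline t^{\,1})\le\{1-F(2/c)+o(1)\}\mathcal E$$

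for every $c>0$, and Theorem 1(a) applies.

If the condition fails for some $c$, the sum in it is at least $c'\|X\|_F^2$ along a subsequence, with $c'>0$. Along this subsequence, (13) gives

$$R_X(\infty)-R_X(\bar t^{\,1})\ge c'\,\{1-F(2(1+S)/c)\}\,\mathcal E/(1+S)^2 .$$

The constant is positive because $\xi$ is unbounded, and Theorem 1(b) applies with $i=1$. ∎

**Proof of Theorem 3.** If $\rho\chi<1$, then $(1+\rho F(x))/x$ is strictly decreasing, so (4) has exactly one solution.

*Reduction to Theorem 1.* The assumptions give $n/p\to0$ and $a\to\infty$. Write $X=\sqrt{\rho/a}\,Z\Sigma^{1/2}$ with a standard Gaussian matrix $Z$. We use the Hanson–Wright inequality with a net argument, and Bernstein's inequality with a union bound (Vershynin, 2018). With probability tending to one, they give

$$\|Z\Sigma Z'-pI_n\|\le C\|\Sigma\|(\sqrt{np}+n),\qquad\max_{j,k}\Big|\frac{a}{n\rho}v_j'v_k-\Sigma_{jk}\Big|\le C\sqrt{\frac{\log p}n}$$

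for an absolute constant $C$. On this event, $\|\theta XX'-\rho I_n\|\to0$ and $\mathcal E\sim n\rho$. Each row of $\Sigma$ has at most $\|\Sigma\|^2\ell^6$ entries of absolute value above $\ell^{-3}$. Hence (A1) and (A2) hold.

If all $t_j$ tend uniformly to some $x\in[0,\infty]$, then $\|K(t)-(1+\rho F(x))I_n\|\to0$. Consequently $T(t)_j\to2(1+\rho F(x))/(\kappa\rho)$ uniformly in $j$. For fixed $i$, the coordinates of $\underline t^{\,i}$ and $\bar t^{\,i}$ thus converge uniformly to the iterates of this scalar map. These iterates converge monotonically to its unique fixed point $\tau$. Theorem 1(a) and (b) now give part (a).

*Out-of-sample lower bound.* On the same event, $A=\frac12\sqrt{n\rho/a}\,\Sigma^{1/2}$ is admissible, and the out-of-sample loss equals $(4/n)\|A(\hat\beta-\beta)\|^2$. Since

$$\operatorname{tr}(ADX'K^{-1}XDA')\le n\theta\|A\|^2=o(n),$$

we have $(4/n)R_A(t)=(\rho/p)\sum_jF(t_j)+o(1)$. Theorem 1(a) and Fatou's lemma give the lower bound $\rho F(\tau)$. Taking $t=\infty$ gives the lower bound $\rho$ for linear estimators, and the zero estimator attains it.

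*Out-of-sample upper bound.* Let $\gamma=\beta^{>\tau}$, with all thresholds equal to $\tau$. By (12) and the convergence of the thresholds,

$$n^{-1}\mathbb E\big[\|X(\gamma-\mathbb E[\gamma\mid X,y])\|^2\mid X\big]\to0$$

in probability. This quantity is bounded by $\mathcal E/n$, which is uniformly integrable, so it also converges in mean.

Let $\beta_1,\beta_2$ be conditionally independent draws from the posterior, with parts $\gamma_1,\gamma_2$ above the threshold. Put $\phi=\min\{1,(x_n'(\gamma_1-\gamma_2))^2\}$. The rows are exchangeable, so $\mathbb E\phi\to0$.

Let $\mathbb E_-$ refer instead to two draws from the posterior given the first $n-1$ observations. Given those observations and $x_n$, the density $f$ of $y_n$ is at most $(2\pi)^{-1/2}$. By Bayes' formula,

$$\mathbb E\phi=\mathbb E_-\Big[\phi\int\frac{\varphi(z-x_n'\beta_1)\,\varphi(z-x_n'\beta_2)}{f(z)}\,dz\Big]\ge2^{-1/2}\,\mathbb E_-\Big[\phi\,e^{-(x_n'(\beta_1-\beta_2))^2/4}\Big].$$

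Under $\mathbb E_-$, each draw has the prior law and is independent of $x_n$. Since $\|\Sigma\|$ is bounded and $\|\beta\|^2/a\to1$ in $L^1$, the squares of $x_n'\beta_k$ and $x_n'\gamma_k$ are uniformly integrable. It follows that $\mathbb E_-(x_n'(\gamma_1-\gamma_2))^2\to0$.

So the posterior mean of $\gamma$ given $n-1$ observations predicts $\tilde x'\gamma$ with vanishing error. Used as an estimator of $\beta$, it has out-of-sample risk

$$\mathbb E(\tilde x'\beta^{\le\tau})^2+o(1)=\rho F(\tau)+o(1).\qquad∎$$
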